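\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{S}}}
\newcommand{\Lsup}{\widetilde{L}_{\mathrm{sup}}}
\newcommand{\Lsun}{\widetilde{L}_{\mathrm{sun}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mnorm}[1]{|\!|\!|#1|\!|\!|}

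\title{Generalization Bounds for Adversarial Contrastive Learning\\
without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial contrastive learning trains a robust representation on unlabeled
data. Zou and Liu (2023) bounded the adversarial risk of this representation on
downstream tasks by its upstream risk plus a Rademacher complexity, and they
estimated that complexity for linear models and multi-layer networks under
$\ell_p$ attack. Most of their proof is devoted to covering numbers and Dudley's
entropy integral. We give a short proof that uses neither. One average over the
parameter set and one application of the Cauchy--Schwarz inequality bound a
worst-case exponential moment in terms of its own square root, and all three
complexity estimates follow. The only outside result needed for the whole
theorem, apart from elementary inequalities, is McDiarmid's inequality. The
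estimates obtained hold for any number of negative samples, and their dependence
on depth and width is no worse than in the original ones.
\end{abstract}

\noindent\textbf{Keywords:} Adversarial robustness, Contrastive learning,
Rademacher complexity, Self-bounding inequality.

\section{Introduction}\label{sec:intro}

Small perturbations of the input can change the prediction of a deep network
\citep{szegedy}, and a common defence is to train on worst-case perturbations
\citep{madry}. Adversarial contrastive learning (ACL) does this without labels.
It learns a representation under attack from similar and dissimilar examples, and
it fits a linear classifier afterwards \citep{kim,ho,jiang}.

\citet{zou} explained why robustness survives the second stage. Their main result
has two halves. The first bounds the average adversarial risk of downstream tasks
by the upstream risk and the Rademacher complexity of the adversarial loss class.
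The second makes this bound explicit for linear models and for networks under two
norm constraints. The second half takes up most of their proof. It removes the
loss by the Ledoux--Talagrand contraction inequality, solves the linear attack in
closed form, constructs covers of four function classes, and evaluates Dudley's
entropy integral for each of them.

We reprove both halves. The new step is the proof of Lemma~\ref{lem:key}, which
bounds the Rademacher complexity of a bounded Lipschitz family with $N$ parameters
on $M$ samples. Let $Q$ be the largest exponential moment that the Rademacher
supremum of any such family can have. A small piece of a family, once centered and
magnified, is again such a family. This gives an inequality of the form
\[
Q\le C^{N}e^{\lambda^2M}\sqrt{Q},
\]
and solving it for $Q$ finishes the proof. No net is chosen and no sum or integral
over scales is formed. The lemma applies directly to the adversarial loss, so the
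contraction inequality and the closed-form attack are not needed either. For the
first half we keep the Jensen argument of \citet{saunshi} that Zou and Liu use. We
shorten it by applying it to a single convex function, and we use one
concentration step instead of three.

For a network of depth $d$ with $N$ weights, trained with one negative sample, the
outcome is that with probability at least $1-\delta$,
\[
\Lsup(\fh)\le\frac1{1-\tau}\left(\inf_{f\in\cF}\Lsun(f)-\tau\ell(0)
+4\eta K\sqrt{\frac{N\log(8d)}{M}}+3B\sqrt{\frac{\log(1/\delta)}{M}}\right),
\]
in the notation of Theorems~\ref{thm:one} and~\ref{thm:nn}. The original bound has
$d$ in place of $\log(8d)$. We recover every theorem in \S4 and \S5 of
\citet{zou}. Two of them need a hypothesis that their proofs use but their
statements omit; Remarks~\ref{rem:uniform} and~\ref{rem:linear} show that the
statements are false without it.

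The paper is arranged as follows. \S\ref{sec:related} discusses earlier work and
\S\ref{sec:setup} fixes the model. \S\ref{sec:transfer} states the bounds relating
downstream and upstream risk, \S\ref{sec:classes} states the complexity estimates,
and \S\ref{sec:conclusion} concludes. Appendix~\ref{app} contains complete proofs.

\section{Related Work}\label{sec:related}

\textbf{Adversarial Robustness.} \citet{yin} and \citet{awasthi} bound the
adversarial Rademacher complexity of linear models and shallow networks.
\citet{xiao} treat deep classifiers by covering the space of weights, and their
bound already has a logarithm of the depth where \citet{zou} have the depth
itself. We share with both papers the observation that maximizing over
perturbations preserves Lipschitz continuity in the weights. We differ in how this
continuity is turned into a complexity bound.

\textbf{Contrastive Learning.} The latent class model, the mean classifier and the
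use of Jensen's inequality are due to \citet{saunshi}. \citet{lei} reduce the
dependence on the number $k$ of negative samples to a logarithm. Without an
adversary, \citet{hieu} and \citet{li} give parameter-counting bounds for deep
networks, in which a logarithm of the sample size appears.

\textbf{Adversarial Contrastive Learning.} After \citet{zou}, bounds that grow
logarithmically in $k$ were obtained by \citet{wen} and \citet{ghanooni}. Our aim
is a simpler proof of the original bounds, and we do not claim to subsume theirs.

\textbf{Lipschitz Parametric Classes.} The shortest existing route that we know to
the estimates of \S\ref{sec:classes} is that of \citet{long}: prove Lipschitz
continuity in the weights, bound the covering numbers of a norm ball, and apply a
chaining theorem such as that of \citet{dudley}. Chaining is there because the
usual argument with a single net loses a factor $\sqrt{\log M}$. Up to its
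constant, the \emph{statement} of Lemma~\ref{lem:key} is a standard product of
this route. We have not found its \emph{proof} in the literature, but its
ingredients have precedents. Averaging over a shrunken copy of a convex set is the
device of \citet{blum} for universal portfolios. Controlling a supremum by an
integral goes back to \citet{grr}. Absorbing the local error into the quantity
being bounded is how one estimates an operator norm on a net
\citep[\S4.4]{vershynin}. That argument relies on linearity, and we replace
linearity by a worst case over all Lipschitz families.

\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{zou}. As there, suprema are assumed measurable, and
the expectations and empirical minimizers that appear are assumed to exist.

\subsection{Basic Contrastive Learning Settings}

Data lie in a bounded set $\mathcal X\subset\R^m$. There is a set $\mathcal C$ of
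latent classes with a distribution $\rho$, and each class $c$ has a distribution
$\cD_c$ on $\mathcal X$. To generate an example
$z=(x,x^+,x_1^-,\dots,x_k^-)$, draw $c^+,c_1^-,\dots,c_k^-$ independently from
$\rho$, and then draw $x,x^+\sim\cD_{c^+}$ and $x_i^-\sim\cD_{c_i^-}$
independently. The training set $\cS=(z_1,\dots,z_M)$ consists of independent
examples $z_j=(x_j,x_j^+,x_{j1}^-,\dots,x_{jk}^-)$. Put
\[
I^+=\{i: c_i^-=c^+\},\qquad \tau_k=\mathbb P(I^+\ne\emptyset)<1,\qquad\tau=\tau_1 .
\]

\subsection{Adversarial Setup}

Let $\cF$ be a class of representations $f:\R^m\to\R^n$. The adversary may replace
$x$ by any point of a nonempty set $\cU(x)$. The loss $\ell$ is a real function of
a finite list of margins, and it does not depend on their order. Examples are the
hinge loss $\max\{0,1+\max_i(-v_i)\}$ and the logistic loss
$\log_2(1+\sum_ie^{-v_i})$.

\begin{definition}[Upstream risk and complexity]
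Let
\[
g_f(z)=\sup_{x'\in\cU(x)}\ell\Big(\big\{f(x')^T(f(x^+)-f(x_i^-))\big\}_{i=1}^k\Big),
\qquad \Lsun(f)=\E\,g_f(z),
\]
and let $\fh$ minimize $\frac1M\sum_jg_f(z_j)$ over $\cF$. For
$\cG=\{g_f:f\in\cF\}$ and independent uniform signs $\xi_1,\dots,\xi_M$, the
unnormalized Rademacher complexity is
\[
\Rad(\cG)=\E_\xi\sup_{g\in\cG}\sum_{j=1}^M\xi_jg(z_j).
\]
\end{definition}

\subsection{Evaluation Metric for Representations}

A task $\cT$ is a finite set of classes together with a label distribution
$\cD_\cT$. We write $\cD$ for the law of the set
$\cT=\{c^+,c_1^-,\dots,c_k^-\}$ conditioned on $I^+=\emptyset$.

\begin{definition}[Downstream risk]
For a matrix $W$ with rows $w_c\in\R^n$, $c\in\cT$, let
\[
\Lsup(\cT,Wf)=\sum_{c\in\cT}\cD_\cT(c)\,\E_{x\sim\cD_c}\sup_{x'\in\cU(x)}
\ell\Big(\big\{f(x')^T(w_c-w_{c'})\big\}_{c'\in\cT\setminus\{c\}}\Big).
\]
Its infimum over $W$ is $\Lsup(\cT,f)$. Its value at the mean classifier, whose
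rows are $\mu_c=\E_{x\sim\cD_c}f(x)$, is $\Lsup^\mu(\cT,f)$. The averages of these
two quantities over $\cT\sim\cD$ are $\Lsup(f)$ and $\Lsup^\mu(f)$.
\end{definition}

By definition, $\Lsup\le\Lsup^\mu$ for each task and on average.

\section{Theoretical Analysis for Adversarial Contrastive Learning}\label{sec:transfer}

In this section $\ell$ is convex. In Theorems~\ref{thm:one} and~\ref{thm:many} we
also assume that all values $g_f(z)$ lie in one interval of length
$B>0$.\footnote{This is how the hypothesis that $\ell$ is bounded must be read,
since a convex function bounded on all of $\R^k$ is constant. If one only knows
$|g_f|\le B$, replace $B$ by $2B$.} For $\delta\in(0,1)$ define
\begin{equation}\label{eq:AG}
AG_M=\frac{2\Rad(\cG)}{M}+3B\sqrt{\frac{\log(1/\delta)}{M}} .
\end{equation}

\subsection{One Negative Sample Case}

\begin{theorem}[Proved in Appendix~\ref{app:one}]\label{thm:one}
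Let $k=1$ and let each $\cD_\cT$ be uniform. With probability at least $1-\delta$
over $\cS$, every $f\in\cF$ satisfies
\[
\Lsup(\fh)\le\Lsup^\mu(\fh)\le\frac{\Lsun(f)-\tau\ell(0)+AG_M}{1-\tau}.
\]
\end{theorem}

\begin{remark}\label{rem:uniform}
This is the theorem in \S4.1 of \citet{zou}, with explicit constants. Uniform
labels are assumed openly by \citet{saunshi}, and they are used in the symmetry
step of Zou and Liu's proof. They cannot be dropped. Take two equally likely
classes, each concentrated at one point, with $\cU(x)=\{x\}$ and the hinge loss.
Let $\cF$ contain a single $f$, equal to $0$ at the first point and $1$ at the
second. Then $\Rad(\cG)=0$, $\Lsun(f)=3/4$ and $\tau=1/2$, so the right side tends
to $1/2$ as $M\to\infty$. But $\Lsup(f)$ is at least the label probability of the
first class. Theorem~\ref{thm:many} allows arbitrary label distributions.
\end{remark}

\subsection{Blocks of Similar Points}

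Still with $k=1$, draw $b$ positive points from $\cD_{c^+}$ and $b$ negative points
from $\cD_{c^-}$, independently of each other and of $x$ given the classes. Let
\[
\Lsun^{\mathrm{block}}(f)=\E\sup_{x'\in\cU(x)}
\ell\Big(f(x')^T\,\frac1b\sum_{i=1}^b\big(f(x_i^+)-f(x_i^-)\big)\Big).
\]

\begin{theorem}[Proved in Appendix~\ref{app:block}]\label{thm:block}
If each $\cD_\cT$ is uniform, then every $f\in\cF$ satisfies
\[
\Lsup(f)\le\frac{\Lsun^{\mathrm{block}}(f)-\tau\ell(0)}{1-\tau}
\le\frac{\Lsun(f)-\tau\ell(0)}{1-\tau}.
\]
\end{theorem}

\subsection{Multiple Negative Sample Case}

\begin{assumption}\label{ass}
The loss is nonnegative, and it does not increase when a list of margins is
replaced by a nonempty sublist.
\end{assumption}

The hinge and logistic losses clearly qualify. The corresponding assumption of
\citet[\S4.3]{zou} implies this one: it contains the monotonicity, and its
subadditivity gives $\ell\le2\ell$.

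Let $\rho^+_\cT$ be the law of $c^+$ given $I^+=\emptyset$ and given the task
$\cT$. Write $\ell_s(\vec0)$ for the loss of a list of $s$ zeros, and set
\[
\omega(\cT)=\frac{\min_{c\in\cT}\rho_\cT^+(c)}{\max_{c\in\cT}\cD_\cT(c)},
\qquad
\kappa=\E\big[\ell_{|I^+|}(\vec0);\ I^+\ne\emptyset\big].
\]

\begin{theorem}[Proved in Appendix~\ref{app:many}]\label{thm:many}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ over $\cS$, every
$f\in\cF$ satisfies
\[
\E_{\cT\sim\cD}\big[\omega(\cT)\Lsup(\cT,\fh)\big]
\le\E_{\cT\sim\cD}\big[\omega(\cT)\Lsup^\mu(\cT,\fh)\big]
\le\frac{\Lsun(f)+AG_M-\kappa}{1-\tau_k}.
\]
If $\mathcal C$ is finite and $\rho(c)>0$ for all $c$, then on the same event
\[
\Lsup(\fh)\le\alpha\big(\Lsun(f)+AG_M\big)-\alpha\kappa,
\qquad
\alpha=\frac1{1-\tau_k}\max_{2\le|\cT|\le k+1}\frac1{\omega(\cT)}<\infty .
\]
\end{theorem}

These are the theorems in Appendix A.5 and \S4.3 of \citet{zou}, respectively.

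\section{Generalization Bounds for Example Hypothesis Classes}\label{sec:classes}

It remains to estimate $\Rad(\cG)$. All three estimates come from the next lemma.
A \emph{convex body} is a compact convex set with nonempty interior.

\begin{lemma}[Proved in Appendix~\ref{app:key}]\label{lem:key}
Let $\Lambda\ge2$, let $\|\cdot\|$ be a norm on $\R^N$, and let $\Theta\subset\R^N$
be a convex body of diameter at most $\Lambda$. If
$\phi_1,\dots,\phi_M:\Theta\to[-1,1]$ are $1$-Lipschitz, then
\[
\E_\xi\max_{\theta\in\Theta}\sum_{j=1}^M\xi_j\phi_j(\theta)\le4\sqrt{MN\log(2\Lambda)} .
\]
\end{lemma}

From now on $k$ is arbitrary and the only hypothesis on the loss is
$|\ell(v)-\ell(v')|\le\eta\|v-v'\|_\infty$. It holds with $\eta=1$ for the hinge
loss and with $\eta=1/\log2$ for the logistic loss.

\begin{corollary}[Proved in Appendix~\ref{app:cor}]\label{cor}
Let $\mathbb B$ be the closed unit ball of a norm on $\R^N$, and let
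$a_\theta(x',x^+,x^-)$, $\theta\in\mathbb B$, be real functions. Suppose that for
each $f\in\cF$ the margin $f(x')^T(f(x^+)-f(x^-))$ is one of these functions.
Suppose also that, for some $\gamma\ge0$ and $t\ge1$,
\[
|a_\theta|\le\gamma,\qquad|a_\theta-a_{\theta'}|\le t\gamma\|\theta-\theta'\|
\qquad(\theta,\theta'\in\mathbb B)
\]
at every triple $(x',x_j^+,x_{ji}^-)$ with $x'\in\cU(x_j)$. Then
$\Rad(\cG)\le4\eta\gamma\sqrt{MN\log(4t)}$.
\end{corollary}

\begin{remark}\label{rem:H}
\citet{zou} state their estimates for $k=1$ and for the class $\cH$ of worst-case
margins $\min_{x'\in\cU(x)}f(x')^T(f(x^+)-f(x^-))$, $f\in\cF$. The loss
$\ell(v)=-v$ gives $\cG=-\cH$, and the signs are symmetric. Hence every bound below
holds for $\Rad(\cH)$ with $\eta=1$.
\end{remark}

Let $\|X\|_{p,\infty}$, $\|X^+\|_{p,\infty}$ and $\|X^-\|_{p,\infty}$ be the largest
$\ell_p$ norms among the points $x_j$, $x_j^+$ and $x_{ji}^-$, respectively. The
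exponent conjugate to $p\in[1,\infty]$ is $p^*$, and $s(p,q,D)=D^{|1/p-1/q|}$.

\subsection{Linear Hypothesis Class}

Let $\cF=\{x\mapsto Wx: W\in\R^{n\times m},\ \mnorm{W}_p\le w\}$, where
$\mnorm{\cdot}_p$ is the operator norm from $\ell_p$ to $\ell_p$. Let $P$, $P^*$ and
$R^*$ be the largest $\ell_p$, $\ell_{p^*}$ and $\ell_{r^*}$ norms of any point
occurring in $\cS$.

\begin{theorem}[Linear models; proved in Appendix~\ref{app:linear}]\label{thm:linear}
Let $\cU(x)=\{x':\|x'-x\|_r\le\epsilon\}$. Put $\nu=m$ if $p\le2$ and $\nu=n$ if
$p>2$. Then
\[
\Rad(\cG)\le10\,\eta\,\big[PP^*+\epsilon R^*s(r^*,p,m)\big]\,
m\,s(p^*,p,\nu)\,w^2\sqrt M .
\]
\end{theorem}

\begin{remark}\label{rem:linear}
The bound in \S5.1 of \citet{zou} has $m$ in place of $\nu$, so it follows whenever
$p\le2$ or $n\le m$. For $p>2$ and unrestricted $n$, it cannot hold with an absolute
constant. Take $m=M=1$, $x=x^+=1$, $x^-=0$ and $\epsilon=1/2$. The matrices $0$ and
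$wn^{-1/p}(1,\dots,1)^T$ are admissible and have worst-case margins $0$ and
$w^2n^{1-2/p}/2$. Thus $\Rad(\cH)\ge w^2n^{1-2/p}/4$, whereas the expression with
$m$ in place of $\nu$ does not depend on $n$.
\end{remark}

\subsection{Multi-layer Neural Network}

Let $\sigma$ be an $L$-Lipschitz activation with $\sigma(0)=0$, applied to each
coordinate. For $W_l\in\R^{h_l\times h_{l-1}}$ with $h_0=m$ and $h_d=n$, let
\[
\cF=\big\{x\mapsto W_d\sigma(W_{d-1}\cdots\sigma(W_1x)):\
\mnorm{W_l}\le M_l,\ l=1,\dots,d\big\}.
\]
Here $\mnorm{\cdot}$ is either the Frobenius norm or the $\ell_{1,\infty}$ norm, which
is the largest $\ell_1$ norm of a row. Put $\chi=\max\{1,m^{1-2/p}\}$ in the first
case and $\chi=n$ in the second, and define
\[
N=\sum_{l=1}^dh_lh_{l-1},\qquad\Gamma=L^{d-1}\prod_{l=1}^dM_l,
\]
\[
K=2\chi\Gamma^2\big(\|X\|_{p,\infty}+\epsilon\big)
\big(\|X^+\|_{p,\infty}+\|X^-\|_{p,\infty}\big).
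\]

\begin{theorem}[Networks; proved in Appendix~\ref{app:nn}]\label{thm:nn}
Let $\cU(x)=\{x':\|x'-x\|_p\le\epsilon\}$. Under either norm constraint,
\[
\Rad(\cG)\le2\eta K\sqrt{MN\log(8d)} .
\]
\end{theorem}

\begin{remark}
In the Frobenius case, \citet[\S5.2.1]{zou} prove $\Rad(\cH)=O(K\sqrt{MNd})$ with the
same $K$. In the $\ell_{1,\infty}$ case they prove
$\Rad(\cH)=O(\sqrt{K_0K_1}\sqrt{MNd})$ in \S5.2.2, and expanding their definitions
gives
\[
K_0=K_1=m^{1-1/p}\,h_1\cdots h_{d-1}\,K\ \ge\ K .
\]
Since $\log(8d)\le3d$, Theorem~\ref{thm:nn} and Remark~\ref{rem:H} imply both
results. Inserting Theorem~\ref{thm:linear} or~\ref{thm:nn} into \eqref{eq:AG} makes
Theorems~\ref{thm:one} and~\ref{thm:many} explicit.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The generalization bounds of \citet{zou} follow from convexity, one concentration
inequality and one self-bounding inequality. Iterating the last of these would
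produce the successive scales of a chaining proof. Taking the worst case over all
admissible families makes the iteration unnecessary. The method counts parameters,
as the original one does, so it does not give bounds that are free of the width.

\appendix
\section{Proofs}\label{app}

We use one outside result, the bounded differences inequality of
\citet{mcdiarmid}. If $\Phi$ is a function of $M$ independent variables, and changing
any one of them changes $\Phi$ by at most $c$, then for $u>0$,
\[
\mathbb P(\Phi>\E\Phi+u)\le\exp\big(-2u^2/(Mc^2)\big).
\]

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

The first step holds for every $k$. It uses standard symmetrization \citep{bm}.
Concentrating the deviation and the empirical complexity together is an idea
familiar from model selection \citep{koltchinskii,bbl}.

\begin{lemma}\label{lem:erm}
With probability at least $1-\delta$, we have
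$\Lsun(\fh)\le\inf_{f\in\cF}\Lsun(f)+AG_M$.
\end{lemma}

\begin{proof}
Let $u=B\sqrt{\log(1/\delta)/M}$ and fix $f_0\in\cF$ with
$\Lsun(f_0)\le\inf_f\Lsun(f)+(3-\sqrt8)u$. Put
$\Delta(f)=\Lsun(f)-\frac1M\sum_jg_f(z_j)$ and
\[
\Phi=\sup_f\Delta(f)-\Delta(f_0)-\frac{2\Rad(\cG)}M .
\]
Let $(z_j')$ be an independent copy of $\cS$. Swapping $z_j$ with $z_j'$ preserves
their joint law, so
\[
M\,\E\sup_f\Delta(f)\le\E\sup_f\sum_j\big(g_f(z_j')-g_f(z_j)\big)
=\E\sup_f\sum_j\xi_j\big(g_f(z_j')-g_f(z_j)\big)\le2\,\E\Rad(\cG).
\]
As $\E\Delta(f_0)=0$, we get $\E\Phi\le0$. Changing one example moves the three terms
of $\Phi$ by at most $B/M$, $B/M$ and $2B/M$. By McDiarmid's inequality with $c=4B/M$,
we have $\Phi\le\sqrt8\,u$ with probability at least $1-\delta$. On that event, since
$\fh$ minimizes the empirical risk,
\[
\Lsun(\fh)-\Lsun(f_0)\le\Delta(\fh)-\Delta(f_0)\le\frac{2\Rad(\cG)}M+\sqrt8\,u .
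\qedhere
\]
\end{proof}

For a fixed $f$, the function
\[
\psi_x(v_1,\dots,v_k)=\sup_{x'\in\cU(x)}\ell\big(\{f(x')^Tv_i\}_{i=1}^k\big)
\]
is a supremum of convex functions, so it is convex. Given $x$ and the classes, the
vector $f(x^+)-f(x_i^-)$ has mean $\mu_{c^+}-\mu_{c_i^-}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
J(f):=\E\,\psi_x\big(\mu_{c^+}-\mu_{c_1^-},\dots,\mu_{c^+}-\mu_{c_k^-}\big)\le\Lsun(f).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $c^+=c^-$, the integrand of $J(f)$ equals $\ell(0)$. Given $c^+\ne c^-$ and the
task $\cT=\{c^+,c^-\}$, the class $c^+$ is uniform on $\cT$ by symmetry, so the
integrand has mean $\Lsup^\mu(\cT,f)$. Therefore
\begin{equation}\label{eq:split}
J(f)=\tau\ell(0)+(1-\tau)\Lsup^\mu(f).
\end{equation}
Apply \eqref{eq:split} and \eqref{eq:jensen} to $\fh$, and then use
Lemma~\ref{lem:erm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

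Given $x$ and the classes, the vectors $V_i=f(x_i^+)-f(x_i^-)$ have a common law with
mean $\mu_{c^+}-\mu_{c^-}$. By convexity of $\psi_x$,
\[
J(f)\le\E\,\psi_x\Big(\frac1b\sum_iV_i\Big)\le\frac1b\sum_i\E\,\psi_x(V_i)=\Lsun(f).
\]
The second expression is $\Lsun^{\mathrm{block}}(f)$. Now use \eqref{eq:split} and
$\Lsup\le\Lsup^\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Write $\Lsup^\mu(\cT,f)=\sum_{c\in\cT}\cD_\cT(c)\,r_\cT(c)$, where $r_\cT(c)\ge0$ is the
adversarial risk of the mean classifier on class $c$. We bound $J(f)$ from below by
deleting margins, as Assumption~\ref{ass} permits. If $I^+\ne\emptyset$, keep only the
margins indexed by $I^+$, which are zero. If $I^+=\emptyset$, keep one margin for each
distinct negative class. This gives
\[
J(f)\ge\kappa+(1-\tau_k)\,\E_{\cT\sim\cD}\sum_{c\in\cT}\rho^+_\cT(c)\,r_\cT(c)
\ge\kappa+(1-\tau_k)\,\E_{\cT\sim\cD}\big[\omega(\cT)\Lsup^\mu(\cT,f)\big],
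\]
because $\rho_\cT^+(c)\ge\omega(\cT)\cD_\cT(c)$. Apply this and \eqref{eq:jensen} to
$\fh$, and use Lemma~\ref{lem:erm}, to obtain the first claim.

Under the hypotheses of the second claim there are finitely many tasks. Each class
of a task can occur as $c^+$ with positive probability, so $\omega(\cT)>0$. The claim
follows on replacing $\omega(\cT)$ by its minimum. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Fix $N$, $M$, $\Lambda$ and $\lambda>0$. Call a triple
$(\|\cdot\|,\Theta,(\phi_j))$ \emph{admissible} if it satisfies the hypotheses of the
lemma, and write $Z(\theta)=\sum_j\xi_j\phi_j(\theta)$. Let $Q$ be the supremum of
$\E\exp(\lambda\max_\Theta Z)$ over all admissible triples. Since $|Z|\le M$, we have
$0<Q<\infty$.

Take an admissible triple. For $u\in\Theta$, put
\[
\Theta_u=\{\theta\in\Theta:\|\theta-u\|\le1/2\},\qquad
Y(u)=\max_{\theta\in\Theta_u}2\big(Z(\theta)-Z(u)\big).
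\]
By compactness, $Y$ is upper semicontinuous and hence measurable. We make two
observations.
\begin{itemize}
\item[(a)] By convexity, $\Theta_u$ contains $u+(\Theta-u)/(2\Lambda)$. So $\Theta_u$ is
a convex body, and $\vol\Theta_u\ge(2\Lambda)^{-N}\vol\Theta$.
\item[(b)] In the norm $2\|\cdot\|$, the body $\Theta_u$ has diameter at most
$2\le\Lambda$. The functions $2(\phi_j-\phi_j(u))$ are $1$-Lipschitz in this norm, and
they map $\Theta_u$ into $[-1,1]$. This is again an admissible triple, so
$\E e^{\lambda Y(u)}\le Q$.
\end{itemize}
For given signs, let $\theta^*$ maximize $Z$. If $u\in\Theta_{\theta^*}$, then
$\theta^*\in\Theta_u$, and so $\max_\Theta Z=Z(u)+Y(u)/2$. Integrating over these $u$ and
using (a),
\[
e^{\lambda\max_\Theta Z}\le\frac{(2\Lambda)^N}{\vol\Theta}
\int_\Theta e^{\lambda Z(u)}\,e^{\lambda Y(u)/2}\,du .
\]
For each fixed $u$, the inequality $\cosh y\le e^{y^2/2}$ gives
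$\E e^{2\lambda Z(u)}=\prod_j\cosh(2\lambda\phi_j(u))\le e^{2\lambda^2M}$. By
Cauchy--Schwarz and (b), the integrand therefore has expectation at most
$e^{\lambda^2M}\sqrt Q$. Taking expectations, and then the supremum over admissible
triples,
\[
Q\le(2\Lambda)^Ne^{\lambda^2M}\sqrt Q .
\]
Thus $\log Q\le2N\log(2\Lambda)+2\lambda^2M$. By Jensen's inequality,
\[
\E\max_\Theta Z\le\frac{\log Q}\lambda\le\frac{2N\log(2\Lambda)}\lambda+2\lambda M .
\]
Choose $\lambda=\sqrt{N\log(2\Lambda)/M}$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

If $\eta\gamma=0$, every $g_f(z_j)$ equals $\ell_k(\vec0)$ and $\Rad(\cG)=0$. Otherwise let
\[
\phi_j(\theta)=\frac1{\eta\gamma}\Big(\sup_{x'\in\cU(x_j)}
\ell\big(\{a_\theta(x',x_j^+,x_{ji}^-)\}_{i=1}^k\big)-\ell_k(\vec0)\Big).
\]
Since $|\sup F-\sup G|\le\sup|F-G|$, these functions map $\mathbb B$ into $[-1,1]$ and are
$1$-Lipschitz in the norm $t\|\cdot\|$. In that norm $\mathbb B$ has diameter $2t$. The
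term $\ell_k(\vec0)\sum_j\xi_j$ has mean zero, so
$\Rad(\cG)\le\eta\gamma\,\E\max_{\mathbb B}\sum_j\xi_j\phi_j$. Apply Lemma~\ref{lem:key}
with $\Lambda=2t$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We use the standard comparison $\|v\|_p\le D^{(1/p-1/q)_+}\|v\|_q$ on $\R^D$, where
$y_+=\max\{y,0\}$. Applying it in $\R^n$ and then in $\R^m$,
\[
\|Wy\|_{p^*}\le n^{(1/p^*-1/p)_+}\,w\,m^{(1/p-1/p^*)_+}\|y\|_{p^*}
=s(p^*,p,\nu)\,w\,\|y\|_{p^*}.
\]
By H\"older's inequality, $|y^TW^TWv|\le A\|y\|_{p^*}\|v\|_p$ with $A=s(p^*,p,\nu)w^2$.
Hence $W^TW=A\theta$ for some $\theta$ in the unit ball of $\mnorm{\cdot}_p$ on
$\R^{m\times m}$. The margin of $W$ is $a_\theta=A\,x'^T\theta v$, where $v=x^+-x^-$.

At the triples of Corollary~\ref{cor}, using $1/p^*-1/r=1/r^*-1/p$,
\begin{align*}
\|x'\|_{p^*}\|v\|_p
&\le\|x_j\|_{p^*}\|v\|_p+\epsilon\,m^{(1/p^*-1/r)_+}\,m^{(1/p-1/r^*)_+}\|v\|_{r^*}\\
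&\le2\big[PP^*+\epsilon R^*s(r^*,p,m)\big].
\end{align*}
So $|a_\theta|\le\gamma\mnorm{\theta}_p$ for every matrix $\theta$, where
$\gamma=2A[PP^*+\epsilon R^*s(r^*,p,m)]$. As $a_\theta$ is linear in $\theta$,
Corollary~\ref{cor} applies with $N=m^2$ and $t=1$. Finally, $8\sqrt{\log4}<10$. \qed

\subsection{Proof of Theorem~\ref{thm:nn}}\label{app:nn}

Take $q=2$ in the Frobenius case and $q=\infty$ in the $\ell_{1,\infty}$ case. In both
cases $\|Wv\|_q\le\mnorm{W}\,\|v\|_q$, and $\sigma$ is $L$-Lipschitz in $\ell_q$. Write
$W_l=M_l\theta_l$, so that $\theta=(\theta_1,\dots,\theta_d)\in\R^N$ ranges over the unit
ball of $\|\theta\|=\max_l\mnorm{\theta_l}$. The network $f_\theta$ satisfies
\begin{equation}\label{eq:net}
\|f_\theta(x)\|_q\le\Gamma\|x\|_q,\qquad
\|f_\theta(x)-f_{\theta'}(x)\|_q\le d\,\Gamma\|x\|_q\|\theta-\theta'\| .
\end{equation}
The first inequality follows layer by layer from $\sigma(0)=0$. For the second, change
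one layer at a time. The input to layer $l$ has norm at most
$L^{l-1}\prod_{i<l}M_i\,\|x\|_q$, the matrix changes by at most $M_l\|\theta-\theta'\|$, and
the later layers multiply the difference by at most $L^{d-l}\prod_{i>l}M_i$. Each of the
$d$ changes thus contributes at most $\Gamma\|x\|_q\|\theta-\theta'\|$.

The margin is $a_\theta=F_\theta^TG_\theta$, with $F_\theta=f_\theta(x')$ and
$G_\theta=f_\theta(x^+)-f_\theta(x^-)$. We have
\[
|F^TG|\le n^{1-2/q}\|F\|_q\|G\|_q,\qquad
\|x\|_q\le m^{(1/q-1/p)_+}\|x\|_p,\qquad
\chi=n^{1-2/q}m^{2(1/q-1/p)_+}.
\]
Also $\|x'\|_p\le\|X\|_{p,\infty}+\epsilon$ for $x'\in\cU(x_j)$. At the triples of
Corollary~\ref{cor}, the bounds \eqref{eq:net} therefore give $|a_\theta|\le K/2$ and
\[
|a_\theta-a_{\theta'}|\le|(F_\theta-F_{\theta'})^TG_\theta|
+|F_{\theta'}^T(G_\theta-G_{\theta'})|\le2d\cdot\frac K2\,\|\theta-\theta'\| .
\]
Apply the corollary with $\gamma=K/2$ and $t=2d$. \qed

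\end{document}
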